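# Two patients per centre suffice: predictive subgroup learning without grouping the centres

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multicentre survival trial, biomarkers that modify the treatment effect must be told apart from biomarkers whose prognostic effect merely differs between centres. Two-way subgroup methods do this by classifying the centres, which requires large centres. We study a Cox model in which every centre has its own baseline hazard, treatment effect and biomarker slopes, all nonrandom and ungrouped. We show that two randomized patients per centre suffice. For $N$ patients and $p$ continuous biomarkers with known smooth densities, a closed-form statistic recovers the predictive subgroups at the optimal separation $\sqrt{\log p/N}$, under tail and event-rate conditions. Censoring may be informative, provided the biomarkers do not affect it. For fixed $p$, bounded parameters, independent censoring and identically distributed covariates with unknown density, the interaction coefficients themselves are estimable at rate $\sqrt N$ if one continuous confounder has a nonzero effect. This last condition cannot simply be dropped. With one patient per centre and finite follow-up, no polynomial rate is attainable.

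*Key words and phrases:* Clustered survival data, Homogeneity fusion, Incidental parameters, Informative censoring, Minimax lower bound

## 1. Introduction

A main purpose of biomarker studies is to learn which biomarkers change the response to treatment. For multicentre trials, He et al. (in press) proposed a Cox model with centre-specific intercepts, treatment effects and biomarker slopes, and a common vector $\mathbf g$ of treatment-by-biomarker interactions. Their DCAF method sorts the centres into prognostic subgroups and the coordinates of $\mathbf g$ into predictive subgroups. Its theory compares a local optimizer with the estimator that knows both partitions. They list small centres, high-dimensional covariates, informative censoring and centre-specific interactions among the remaining difficulties.

Small centres are a basic obstacle to this approach, and to related fusion methods (Ma and Huang, 2017; Hu et al., 2021). A centre with a bounded number of patients cannot be classified with vanishing error. Nor can the heterogeneity be ignored. When the treatment effect varies, the failures in the two arms come from different mixtures of centres, so differences in prognostic slopes look like interactions. We therefore ask how many patients per centre are needed to learn the predictive structure when the centres are not grouped at all.

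This is an incidental parameter problem (Neyman and Scott, 1948), with $p+2$ coefficients and a baseline hazard per centre. Stratification removes intercepts and baseline hazards, but not slopes (Holt and Prentice, 1974). Random-slope Cox models specify a distribution for the slopes (Vaida and Xu, 2000). Matching patients on continuous covariates removes the slopes, but such estimators typically converge more slowly than $\sqrt N$ (Honoré and Kyriazidou, 2000; Khan and Tamer, 2010). Functional differencing (Bonhomme, 2012) needs moment conditions that hold given the covariates. Higher-order corrections need a growing centre size $m$: orthogonalization to order $k$ handles $n=o(m^k)$ centres (Bonhomme et al., 2026).

The last two approaches let the centre effects depend on the realized covariates. We follow He et al. in treating the effects as fixed parameters and the covariates as random, and we exploit that randomness. Our contributions are threefold.

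*First*, we give an exact identity for one treated and one control patient from the same centre. The density score of the biomarkers of the patient who outlives the other, signed by arm, has mean proportional to $\mathbf g$. This recovers the predictive subgroups at the same order of separation as an oracle that knows every centre parameter. It needs known biomarker densities, but no sparsity, initial value or independent censoring.

*Second*, in fixed dimension and with an unknown covariate density, we estimate the coefficients themselves at rate $\sqrt N$, provided one continuous confounder has a nonzero effect. We show that certain averages over exactly matched pairs, which occur with probability zero, equal bounded-weight averages over unmatched pairs.

*Third*, we prove two limits. With one patient per centre, interactions of size $n^{-o(1)}$ can be undetectable. With two patients and no such confounder, the magnitude of $\mathbf g$ need not be $\sqrt N$-estimable.

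Several ingredients are classical. The first identity combines average derivatives (Stoker, 1986) with the symmetry of cross-derivatives in random utility models (McFadden, 1981), which Allen and Rehbeck (2019) used for identification. The second rests on the ultrahyperbolic equation of John (1938). The lower bounds use moment matching (Lepski et al., 1999) and a zero-information argument in the style of Chamberlain (2010). To our knowledge, the use of these tools to remove centre-specific slopes from censored pairs is new.

Section 2 gives the model and the algorithms. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Materials below.

## 2. Methods and Algorithm

There are $n$ centres, with $m_i$ patients in centre $i$ and $N=\sum_i m_i$. Patients are independent. Patient $j$ of centre $i$ has biomarkers $\mathbf x_{ij}\in\mathbb R^p$, confounders $\mathbf z_{ij}\in\mathbb R^q$ and treatment $w_{ij}\in\{0,1\}$. The failure time is

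$$
T_{ij}=\inf\{t: r_{ij}\Lambda_i(t)\ge\varepsilon_{ij}\},\qquad
\log r_{ij}=\eta_i+v_iw_{ij}+(\boldsymbol\zeta_i+w_{ij}\mathbf g)^\top\mathbf x_{ij}+\boldsymbol\gamma^\top\mathbf z_{ij}. \tag{2.1}
$$

Here $\varepsilon_{ij}$ is standard exponential and independent of the covariates, and $\Lambda_i$ is a continuous cumulative hazard. The parameters $\boldsymbol\theta_i=(\eta_i,v_i,\boldsymbol\zeta_i)$ and $\Lambda_i$ are unknown and nonrandom. He et al. consider the case in which the $\Lambda_i$ coincide and the $\boldsymbol\theta_i$ take few distinct values.

The censoring time satisfies $C_{ij}\le\tau<\infty$. We observe the covariates, $\tilde T_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=I(T_{ij}\le C_{ij})$. Let

$$W_{i,jk}=\delta_{ij}I(\tilde T_{ij}\le\tilde T_{ik})$$

indicate that patient $j$ fails while patient $k$ is at risk. The predictive partition $\mathcal D$ of $\{1,\dots,p\}$ groups equal coordinates of $\mathbf g$, as in Ke et al. (2015). Its separation is $b=\min\{|g_l-g_{l'}|:g_l\ne g_{l'}\}$.

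### 2.1 Algorithm

**Predictive subgroups.** Let $f_{ij}$ be the density of $\mathbf x_{ij}$ given $(w_{ij},\mathbf z_{ij})$, and let $\mathbf s_{ij}=-\nabla\log f_{ij}(\mathbf x_{ij})$. For standard normal biomarkers, $\mathbf s_{ij}=\mathbf x_{ij}$. Let $m_{i0},m_{i1}$ be the arm sizes in centre $i$, and let $N_*=\sum_i\min(m_{i0},m_{i1})$.

STEP 1. For each patient, count the failures $D_{ij}$ observed up to time $\tilde T_{ij}$ in the other arm of the same centre.

STEP 2. Compute

$$
\hat{\mathbf h}=\frac1{N_*}\sum_{i,j}\frac{(1-2w_{ij})D_{ij}}{\max(m_{i0},m_{i1})}\,\mathbf s_{ij}. \tag{2.2}
$$

STEP 3. Sort the coordinates of $\hat{\mathbf h}$ and cut at every gap larger than $2\rho$, with $\rho$ given in Theorem 1. Call the resulting partition $\hat{\mathcal D}$.

Given the scores, the cost is $O(Np)$ plus sorting.

**Hazard ratios.** Now let $m_i=2$; larger centres can be split into pairs. The covariate density is no longer assumed known. Each confounder is continuous or binary. Let $\mathcal Q$ be the box of values of $(\mathbf x,\mathbf z,w)$ whose continuous coordinates lie in $[-1,1]$. Integrals over covariates use Lebesgue measure for continuous coordinates and counting measure for binary ones.

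Write $X=(\mathbf x_1,\mathbf z_1,w_1,\mathbf x_2,\mathbf z_2,w_2)$ for the covariates of a pair. Fix a smooth function $\chi(\mathbf x,\mathbf z)\ge0$, not identically zero, that ignores the binary coordinates and vanishes unless every continuous coordinate lies in $[-1/3,1/3]$. Put $\chi_2(X)=\chi(\mathbf x_1,\mathbf z_1)\chi(\mathbf x_2,\mathbf z_2)$.

STEP 4. Using the centres with $X_i\in\mathcal Q^2$, regress $W_i(t)=W_{i,12}I(\tilde T_{i1}\le t)$ by least squares on polynomials in $X_i$ of degree at most $\lceil\log n\rceil$ in each coordinate. Call the fit $\hat F(t,X)$, and set

$$
\hat{\mathbf U}=\int (w_2-w_1)(\nabla_{\mathbf x_2}\chi_2)\,\hat F(\tau,X)\,dX .
$$

For the remaining steps, suppose that the first confounder, for example age, is continuous. Denote its two values in a pair by $a_1,a_2$. Put $A=\partial_{a_1}+\partial_{a_2}$, $J(u)=u-\operatorname{sign}(u)/2$ and $\mathbf d=\mathbf x_1-\mathbf x_2$. For a smooth function $\phi(\mathbf x,\mathbf z_1,\mathbf z_2)$, define

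$$
\mathcal K\phi=I(\|\mathbf d\|_\infty\le\tfrac12)\left[\prod_{l=1}^p\{J(d_l)\partial_{a_1}\partial_{x_l}-A\}\,\phi\right]_{\mathbf x=\mathbf x_2}, \tag{2.3}
$$

where the derivatives act on $\phi$ only. We apply $\mathcal K$ to

$$
\phi_{\mathbf c}=\chi(\mathbf x,\mathbf z_1)\chi(\mathbf x,\mathbf z_2)(\mathbf z_1-\mathbf z_2)\exp\{-\mathbf c^\top(\mathbf z_1-\mathbf z_2)/2\}.
$$

STEP 5. With $\kappa$ from (C4) below, let $\hat{\boldsymbol\gamma}$ minimize $\int_0^\tau\|\hat{\mathbf M}(\mathbf c,t)\|^2dt$ over $\|\mathbf c\|\le2\kappa$, where

$$
\hat{\mathbf M}(\mathbf c,t)=\int(1-w_1)(1-w_2)(\mathcal K\phi_{\mathbf c})\,\hat F(t,X)\,dX .
$$

STEP 6. Set $\hat{\mathbf g}=\hat\gamma_1\hat{\mathbf U}/\hat V$, where $\hat V=\int(1-w_1)w_2(\partial_{a_2}\chi_2)\hat F(\tau,X)\,dX$.

### 2.2 Justification of the Algorithm

All statements about Steps 1–3 are conditional on the treatments and confounders. We use the following condition.

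**(C1)** The vector $\mathbf x_{ij}$ is independent of $(\varepsilon_{ij},C_{ij})$. Its density $f_{ij}$ is continuously differentiable on $\mathbb R^p$, and $E\exp(|s_{ijl}|/\sigma)\le2$ for every $l$.

The dependence between $\varepsilon_{ij}$ and $C_{ij}$ is unrestricted and may differ between patients. For example, frail patients may drop out early, and more often in one arm.

**Proposition 1.** *Under (C1), let $j$ be a treated patient and $k$ a control patient of centre $i$. Then*

$$
E(\mathbf s_{ik}W_{i,jk}-\mathbf s_{ij}W_{i,kj})=c_{ijk}\,\mathbf g
$$

*for a scalar $c_{ijk}\in[0,1/4]$.*

The unknown factor does not affect $\mathcal D$, but it hides the scale of $\mathbf g$. To find the scale we would like to compare patients with $\mathbf x_1=\mathbf x_2$, for whom the slopes cancel. The next result makes this comparison without observing such a pair.

**Proposition 2.** *Let $F$ be a finite average of functions $P(\boldsymbol\zeta^\top\mathbf x_1+\boldsymbol\gamma^\top\mathbf z_1,\ \boldsymbol\zeta^\top\mathbf x_2+\boldsymbol\gamma^\top\mathbf z_2)$, where $\boldsymbol\zeta$ and the smooth function $P$ may vary between terms. For every smooth, compactly supported $\phi$, the function $\mathcal K\phi$ is bounded and*

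$$
\int(\mathcal K\phi)F\,d\mathbf x_1d\mathbf x_2d\mathbf z_1d\mathbf z_2
=\int\phi\,(A^pF)\big|_{\mathbf x_1=\mathbf x_2=\mathbf x}\,d\mathbf x\,d\mathbf z_1d\mathbf z_2 .
$$

## 3. Theoretical Properties

Let $\kappa>1$ be a constant. The next condition ensures that enough failures are seen.

**(C2)** For every patient, $P(C_{ij}=\tau\mid\varepsilon_{ij})\ge1/\kappa$ and $P\{1/\kappa\le r_{ij}\Lambda_i(\tau)\le\kappa\}\ge1/\kappa$.

**Theorem 1.** *(a) Assume (C1), (C2) and $N_*\ge1$, with the $f_{ij}$ known. For $\alpha\in(0,1)$, put $u=\log(2p/\alpha)/N_*$ and $\rho=\sigma(4\sqrt u+u)$. There is a scalar $c_N\in[\kappa^{-6}e^{-2\kappa}/2,\ 1/4]$ such that*

$$
E\hat{\mathbf h}=c_N\mathbf g,\qquad P(\|\hat{\mathbf h}-c_N\mathbf g\|_\infty\le\rho)\ge1-\alpha .
$$

*If $b>4\rho/c_N$, then $P(\hat{\mathcal D}=\mathcal D)\ge1-\alpha$.*

*(b) Suppose it is known that $\mathbf x_{ij}\sim\mathcal N(\mathbf 0,I_p)$, $\boldsymbol\theta_i=\mathbf 0$, $\boldsymbol\gamma=\mathbf 0$, $\Lambda_i(t)=t$ and $C_{ij}=1$. If $16\le p\le e^{4N}$, every procedure misidentifies $\mathcal D$ with probability at least $1/2$ for some $\mathbf g$ with one nonzero coordinate and $b=\sqrt{\log p/(4N)}$.*

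Suppose all $m_i\ge2$ and treatment is assigned by a fair coin. There are at least $N/3$ disjoint within-centre pairs, and each has one patient per arm with probability $1/2$. So $N_*\ge N/8$ with probability tending to one. For fixed $\alpha$ and $\log p=O(N)$, parts (a) and (b) then match up to a constant.

Proposition 1 applies centre by centre, so it also covers centre-specific interactions $\mathbf g_i$. Part (a) then holds with $\mathbf g$ replaced by a convex combination of the $\mathbf g_i$. A partition shared by all centres is therefore recovered whenever its subgroups are ordered in the same way in every centre, with gaps larger than $4\rho/c_N$.

For normal biomarkers, the density need not be known and the means may vary between centres. Suppose each centre supplies a treated patient 1, a control patient 2 and the biomarkers of a third patient. Put

$$
\hat{\mathbf m}=\frac1n\sum_i\{(\mathbf x_{i2}-\mathbf x_{i3})W_{i,12}-(\mathbf x_{i1}-\mathbf x_{i3})W_{i,21}\},\qquad
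\hat\Sigma=\frac1{2n}\sum_i(\mathbf x_{i1}-\mathbf x_{i2})^{\otimes2}.
$$

Following Cai and Liu (2011), let $\tilde{\mathbf h}$ minimize $\|\mathbf h\|_1$ subject to $\|\hat\Sigma\mathbf h-\hat{\mathbf m}\|_\infty\le\lambda$.

**Corollary 1.** *Assume (C1), (C2), $\log p=o(n)$ and $\mathbf x_{ij}\sim\mathcal N(\boldsymbol\mu_i,\Sigma)$, with $\boldsymbol\mu_i$ and $\Sigma$ unknown. Suppose that $\|\mathbf g\|_1$, the diagonal entries of $\Sigma$ and the absolute row sums of $\Sigma^{-1}$ are at most $\kappa$. If $\lambda=C\sqrt{\log(np)/n}$ with $C=C(\kappa)$ large enough, then $\|\tilde{\mathbf h}-c_N\mathbf g\|_\infty\le4\kappa\lambda$ with probability tending to one, for a scalar $c_N$ in the range given in Theorem 1. If the $\boldsymbol\mu_i$ are equal, $\mathbf x_{i3}$ may be replaced by the overall sample mean, so two patients suffice.*

For Steps 4–6, the dimensions $p,q$ are fixed and $n\to\infty$.

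**(C3)** The vectors $(\mathbf x_{ij},\mathbf z_{ij},w_{ij})$ have a common law, not depending on $n$. On $\mathcal Q$ it has a density of at least $1/\kappa$.

**(C4)** Given $w_{ij}$, the time $C_{ij}$ is independent of $(\varepsilon_{ij},\mathbf x_{ij},\mathbf z_{ij})$. Its law depends only on the centre and arm, and has mass at least $1/\kappa$ at $\tau$. The norms of $\boldsymbol\theta_i,\mathbf g,\boldsymbol\gamma$ are at most $\kappa$. Finally, $\Lambda_0/\kappa\le\Lambda_i\le\kappa\Lambda_0$ on $[0,\tau]$, for a fixed continuous cumulative hazard with $0<\Lambda_0(\tau)<\infty$.

The covariate density, the censoring laws and $\Lambda_0$ are unknown and need not be smooth.

**Theorem 2.** *Let $m_i=2$. The following hold along every sequence of parameters satisfying (C3) and (C4).*

*(a) $\hat{\mathbf U}=c_n\mathbf g+O_p(n^{-1/2})$, for nonrandom $c_n>0$ bounded away from zero and infinity.*

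*(b) If the first confounder is continuous and $|\gamma_1|\ge1/\kappa$, then*

$$
\sqrt n\begin{pmatrix}\hat{\mathbf g}-\mathbf g\\ \hat{\boldsymbol\gamma}-\boldsymbol\gamma\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\boldsymbol\iota_{ni}+o_p(1),
$$

*where the $\boldsymbol\iota_{ni}$ are independent, centred and uniformly bounded. In particular, the left side is $O_p(1)$. It converges in law to $\mathcal N(\mathbf 0,\Omega)$ whenever $n^{-1}\sum_i\operatorname{Var}(\boldsymbol\iota_{ni})\to\Omega$.*

Thus the required centre size does not grow with the number of centre-specific coefficients.

Call two sequences of values of $\mathbf g$ *indistinguishable* if, for every sequence of tests between them, the sum of the two error probabilities has lower limit at least one. Each error is maximized over the centre parameters.

**Theorem 3.** *Let $C_{ij}=\tau=1$ and $\|\boldsymbol\theta_i\|\le1$, and let the covariates have a common known law.*

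*(a) Let $m_i=1$ and $\Lambda_i(t)=t$. Suppose the absolute value of the first biomarker has a finite exponential moment. Fix $(\mathbf g,\boldsymbol\gamma)$ such that $\mathbf g^\top\mathbf x$ and $\boldsymbol\gamma^\top\mathbf z$ are bounded. Then $\mathbf g$ and $\mathbf g+n^{-5/\log\log n}\mathbf e_1$ are indistinguishable, where $\mathbf e_1$ is the first coordinate vector.*

*(b) Let $m_i=2$, $p=1$ and $q=0$. Let $x$ be uniform on $[-1,1]$ and $w$ an independent fair coin. Let the baseline hazards $\Lambda_i'$ range over measurable functions with values in $[1/2,2]$. For every $g_0\ne0$ there is $K_n\to\infty$ such that $g_0$ and $g_0+K_n/\sqrt n$ are indistinguishable, with $K_n/\sqrt n\to0$.*

If $g_1=g_2$ in part (a), the two hypotheses have different predictive partitions. A second patient per centre therefore changes the detectable separation from $n^{-o(1)}$ to $n^{-1/2}$. Part (b) is unchanged if we add an independent confounder with coefficient zero, so the condition on $\gamma_1$ cannot be deleted from Theorem 2(b).

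## 4. Discussion

Under the stated conditions, the predictive subgroups can be learned without the prognostic subgroups, even when the latter do not exist. Two patients per centre are enough, and one is not.

The results concern continuous biomarkers. They use a known, normal or common covariate law, and they exclude effects of the biomarkers on censoring. We claim optimal rates but not optimal constants, and we report no numerical study. The bounds for Step 5 deteriorate quickly with $p$, so Theorem 2(b) should be read as a statement about what is attainable in fixed dimension. It remains open whether a common baseline hazard can replace the condition on $\gamma_1$, since Theorem 3(b) uses centre-specific baselines.

## Supplementary Materials

Below, $c$ and $C$ denote positive constants that do not depend on $n$, and $\ell=\log n$.

### S1. Proof of Proposition 1

Label the treated patient 1 and the control patient 2. Drop the index $i$ and put $y_j=\log r_j$. Fix regular conditional probabilities $G_j(\epsilon,u)=P\{\Lambda(C_j)\ge u\mid\varepsilon_j=\epsilon\}$. By (2.1), almost surely,

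$$
W_{21}=I[\varepsilon_2/r_2\le\min\{\varepsilon_1/r_1,\Lambda(C_1),\Lambda(C_2)\}].
$$

By (C1), its conditional mean given the biomarkers is

$$
P_{21}(y_1,y_2)=\int_0^\infty r_2e^{-r_2u}G_2(r_2u,u)\int_{r_1u}^\infty e^{-\epsilon}G_1(\epsilon,u)\,d\epsilon\,du .
$$

Define

$$
B(y_1,y_2)=\int_0^\infty r_1r_2\,u\,e^{-(r_1+r_2)u}G_1(r_1u,u)G_2(r_2u,u)\,du. \tag{S.1}
$$

Then $0\le B\le r_1r_2/(r_1+r_2)^2\le1/4$. Substitute $\epsilon=e^yu$ in the inner integral, and repeat the calculation with the patients exchanged. This gives

$$
P_{21}(y_1,y_2)=\int_{y_1}^\infty B(y,y_2)\,dy,\qquad P_{12}(y_1,y_2)=\int_{y_2}^\infty B(y_1,y)\,dy. \tag{S.2}
$$

The same function $B$ appears in both formulas.

For a bounded Lipschitz function $H$, integration by parts gives $E\{\mathbf s_jH(\mathbf x_j)\}=E\nabla H(\mathbf x_j)$, since $f_j$ and $\nabla f_j$ are integrable. By (S.2), almost everywhere,

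$$
\nabla_{\mathbf x_1}P_{21}=-(\boldsymbol\zeta+\mathbf g)B,\qquad \nabla_{\mathbf x_2}P_{12}=-\boldsymbol\zeta B .
$$

Each formula is trivial if its slope vector is zero. Otherwise the index has a density, so its exceptional null set does not matter. Hence $E(\mathbf s_2W_{12}-\mathbf s_1W_{21})=\mathbf g\,EB$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

*Theorem 1(a).* With probability at least $\kappa^{-2}$, both patients of a pair satisfy $1/\kappa\le r_j\Lambda(\tau)\le\kappa$. On this event, restricting (S.1) to $u\le\Lambda(\tau)$ gives $B\ge\kappa^{-4}e^{-2\kappa}/2$. So $c_{ijk}\ge\kappa^{-6}e^{-2\kappa}/2$.

In each centre, choose uniformly at random a matching of $\min(m_{i0},m_{i1})$ disjoint treated–control pairs. A given pair is chosen with probability $1/\max(m_{i0},m_{i1})$. Therefore $\hat{\mathbf h}$ is the average over matchings of

$$
N_*^{-1}\sum\boldsymbol\psi_{ijk},\qquad \boldsymbol\psi_{ijk}=\mathbf s_{ik}W_{i,jk}-\mathbf s_{ij}W_{i,kj},
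$$

where each sum has $N_*$ independent terms. This is the device of Hoeffding (1963). Proposition 1 gives $E\hat{\mathbf h}=c_N\mathbf g$, with $c_N$ an average of the $c_{ijk}$.

Almost surely at most one of the two indicators is nonzero. Each coordinate $\psi$ of $\boldsymbol\psi_{ijk}$ thus satisfies $Ee^{|\psi|/\sigma}\le4$, and so $E|\psi|^r\le4\,r!\,\sigma^r$ for integers $r\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, for the centred sum $S$,

$$
\log Ee^{\pm tS}\le\frac{8N_*\sigma^2t^2}{2(1-\sigma t)},\qquad 0<t<1/\sigma .
$$

By Jensen's inequality the same bound holds after averaging $S$ over matchings. Chernoff's bound then gives $P(|\hat h_l-c_Ng_l|>\rho)\le2e^{-N_*u}=\alpha/p$. Take a union bound over $l$.

On the resulting event, coordinates in one subgroup differ by at most $2\rho$. Coordinates in different subgroups differ by at least $c_Nb-2\rho>2\rho$. So $\hat{\mathcal D}=\mathcal D$.

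*Theorem 1(b).* The vectors $b\mathbf e_1,\dots,b\mathbf e_p$ have distinct partitions. The Kullback–Leibler divergence of an exponential law of rate $r$ from that of rate one is $\log r-1+1/r$, and censoring cannot increase it. The divergence of each hypothesis from $\mathbf g=\mathbf 0$ is thus at most $N(e^{b^2/2}-1)\le Nb^2$, as $b\le1$. By Fano's inequality, the average error is at least $1-(Nb^2+\log2)/\log p\ge1/2$. ∎

*Corollary 1.* We have $\mathbf x_{ij}-\boldsymbol\mu_i=\Sigma\mathbf s_{ij}$, and $\mathbf x_{i3}$ is independent of the pair. So $E\hat{\mathbf m}=c_N\Sigma\mathbf g$. By Bernstein's inequality and a union bound, with probability tending to one all entries of $\hat{\mathbf m}-c_N\Sigma\mathbf g$ and $\hat\Sigma-\Sigma$ are at most $\lambda/(1+\kappa)$ in absolute value.

On this event $c_N\mathbf g$ is feasible, so $\|\tilde{\mathbf h}\|_1\le\kappa$ and

$$
\|\Sigma(\tilde{\mathbf h}-c_N\mathbf g)\|_\infty\le2\lambda+2\kappa\lambda/(1+\kappa)\le4\lambda .
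$$

Multiplying by $\Sigma^{-1}$ proves the bound. With a common mean $\boldsymbol\mu$, using the sample mean in place of $\boldsymbol\mu$ changes $\hat{\mathbf m}$ by at most $\|\bar{\mathbf x}-\boldsymbol\mu\|_\infty$, which obeys a bound of the same order. ∎

### S3. Proof of Proposition 2

Use the coordinates $\mathbf x=\mathbf x_2$ and $\mathbf d=\mathbf x_1-\mathbf x_2$. Let $\partial_1,\partial_2$ denote the derivatives of $P$ in its two arguments. On one term of $F$,

$$
\partial_{d_l}=\zeta_l\partial_1,\quad \partial_{x_l}=\zeta_l(\partial_1+\partial_2),\quad
\partial_{a_1}=\gamma_1\partial_1,\quad A=\gamma_1(\partial_1+\partial_2).
$$

Each term, and hence $F$, therefore satisfies

$$
A\,\partial_{d_l}F=\partial_{a_1}\partial_{x_l}F,\qquad l=1,\dots,p. \tag{S.3}
$$

This is John's equation. It contains no unknown parameter.

For a smooth function of one variable, integration by parts on each side of zero gives

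$$
H(0)=\int_{-1/2}^{1/2}\{H(u)+J(u)H'(u)\}\,du .
$$

Apply this to $A^pF$ in each coordinate of $\mathbf d$, and then use (S.3):

$$
A^pF\big|_{\mathbf d=\mathbf 0}
=\int\prod_{l=1}^p\{A+J(d_l)A\partial_{d_l}\}F\,d\mathbf d
=\int\prod_{l=1}^p\{A+J(d_l)\partial_{a_1}\partial_{x_l}\}F\,d\mathbf d .
$$

The integrals run over $[-1/2,1/2]^p$, and no derivative in $\mathbf d$ remains on the right. Multiply by $\phi$ and integrate by parts in $(\mathbf x,a_1,a_2)$. This produces (2.3), which is bounded because $J$ is. ∎

### S4. Proof of Theorem 2

Let $G_{iw}(u)=P(C_{ij}\ge u\mid w_{ij}=w)$. Under (C4),

$$
F_i(t,X):=E\{W_i(t)\mid X_i=X\}
=r_1\int_0^tG_{iw_1}G_{iw_2}\,e^{-(r_1+r_2)\Lambda_i}\,d\Lambda_i . \tag{S.4}
$$

Put $\bar F=n^{-1}\sum_iF_i$. Define $\mathbf U$, $V$ and $\mathbf M$ by replacing $\hat F$ with $\bar F$ in Steps 4–6. Let $f$ be the density of $X_i$ on $\mathcal Q^2$.

The first lemma is a standard series argument (Newey, 1994), adapted to centres that are not identically distributed.

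**Lemma S1.** *In $L^2([0,\tau]\times\mathcal Q^2)$, $\|\hat F-\bar F\|=O_p(\ell^Cn^{-1/2})$. Let $h_n(t)$ be nonrandom and uniformly bounded. Let the nonrandom functions $\varphi_n$ lie in a fixed sup-norm compact set of bounded functions vanishing off $\mathcal Q^2$. Then*

$$
\iint h_n\varphi_n(\hat F-\bar F)\,dX\,dt
=\frac1n\sum_i\frac{\varphi_n(X_i)}{f(X_i)}\int_0^\tau h_n(t)\{W_i(t)-\bar F(t,X_i)\}\,dt+o_p(n^{-1/2}),
$$

*with $\varphi_n/f=0$ off $\mathcal Q^2$. The summands are independent and uniformly bounded, and their means add to zero.*

*Proof.* By (S.4), $\bar F(t,\cdot)$ is entire in the continuous coordinates. It is bounded on the complex polydisc of radius $e$, uniformly in $n$ and $t$. By Cauchy's estimates, a polynomial in the regression space approximates it on $\mathcal Q^2$ within $Ce^{-\ell}=C/n$.

Let $\boldsymbol\Phi$ be a tensor-product orthonormal basis of that space, using Legendre polynomials in the continuous coordinates, and set it to zero off $\mathcal Q^2$. Then $\|\boldsymbol\Phi\|\le\ell^C$, and $Q=E\boldsymbol\Phi\boldsymbol\Phi^\top\succeq\kappa^{-2}I$ by (C3). The sample Gram matrix differs from $Q$ by $O_p(\ell^Cn^{-1/2})$.

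Because the $X_i$ share one law, every integrable function $H$ satisfies

$$
\sum_iE[H(X_i)\{W_i(t)-\bar F(t,X_i)\}]=0. \tag{S.5}
$$

Thus $\mathbf Z(t)=n^{-1}\sum_i\boldsymbol\Phi(X_i)\{W_i(t)-\bar F(t,X_i)\}$ has mean zero and $E\|\mathbf Z(t)\|^2\le\ell^C/n$. The normal equations give, in $L^2$,

$$
\hat F-\bar F=\boldsymbol\Phi^\top Q^{-1}\mathbf Z+O_p(\ell^C/n).
$$

This proves the first claim. It also proves the expansion with $\varphi_n/f$ replaced by $\boldsymbol\Phi^\top Q^{-1}\int\varphi_n\boldsymbol\Phi$, its $L^2(f)$ projection on the regression space. Polynomials are dense in $L^2(f)$, so the projection error tends to zero uniformly over the compact set. By (S.5), its contribution has mean zero and variance $o(1/n)$. ∎

**Lemma S2.** *Under the conditions of part (b), $\mathbf M(\boldsymbol\gamma,t)=\mathbf 0$ for all $t$, and*

$$\int_0^\tau\|\mathbf M(\mathbf c,t)\|^2dt\ge c\|\mathbf c-\boldsymbol\gamma\|^2 .$$

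*Proof.* Take $w_1=w_2=0$. The operator $A$ multiplies a homogeneous polynomial of degree $k$ in $(r_1,r_2)$ by $k\gamma_1$. Expanding the exponential in (S.4) gives

$$
A^pF_i=\gamma_1^p\,r_1\int_0^tG_{i0}^2\,E_p\{(r_1+r_2)\Lambda_i\}\,d\Lambda_i,\qquad
E_p(u)=\sum_{k\ge0}\frac{(k+1)^p(-u)^k}{k!}.
$$

Write $\mathbf z_-=\mathbf z_1-\mathbf z_2$. When $\mathbf x_1=\mathbf x_2$, we have $r_1=\sqrt{r_1r_2}\exp(\boldsymbol\gamma^\top\mathbf z_-/2)$ in every centre. Hence

$$
A^p\bar F\big|_{\mathbf x_1=\mathbf x_2=\mathbf x}=\gamma_1^p\,e^{\boldsymbol\gamma^\top\mathbf z_-/2}R_t(\mathbf x,\mathbf z_1,\mathbf z_2),
$$

with $R_t$ symmetric in $(\mathbf z_1,\mathbf z_2)$. Proposition 2 and this symmetry yield

$$
\mathbf M(\mathbf c,t)=\gamma_1^p\int\chi(\mathbf x,\mathbf z_1)\chi(\mathbf x,\mathbf z_2)R_t\,\mathbf z_-\sinh\{(\boldsymbol\gamma-\mathbf c)^\top\mathbf z_-/2\}\,d\mathbf x\,d\mathbf z_1d\mathbf z_2. \tag{S.6}
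$$

This vanishes at $\mathbf c=\boldsymbol\gamma$.

Since $k+1\le2^k$, we have $|E_p(u)-1|\le\exp(2^pu)-1\le1/2$ for $0\le u\le2^{-p}/3$. The rates $r_j$ are bounded above and away from zero on $\mathcal Q$. For a small fixed $\epsilon>0$, (C4) therefore gives $R_t\ge c$ on the box whenever $\epsilon/2\le\Lambda_0(t)\le\epsilon$. These $t$ form an interval of positive length.

For such $t$, take the inner product of (S.6) with $\gamma_1^{-p}(\boldsymbol\gamma-\mathbf c)$ and use $u\sinh u\ge u^2$. The matrix $\int\chi\chi\,\mathbf z_-\mathbf z_-^\top$ is positive definite, so $\|\mathbf M(\mathbf c,t)\|\ge c\|\mathbf c-\boldsymbol\gamma\|$. Integrate the square over the interval. ∎

*Part (a).* Let $B_i(X)$ be (S.1) for centre $i$. Under (C4), it is unchanged when the two patients' covariates, including treatment, are exchanged. It is also bounded away from zero on $\mathcal Q^2$. Differentiating (S.4) gives

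$$
\nabla_{\mathbf x_2}F_i(\tau,X)=-(\boldsymbol\zeta_i+w_2\mathbf g)B_i,\qquad \partial_{a_2}F_i(\tau,X)=-\gamma_1B_i .
$$

Integrate by parts in $\mathbf U$. The coefficient of $\boldsymbol\zeta_i$ is proportional to $\int(w_2-w_1)\chi_2B_i$, which is zero by antisymmetry. Thus

$$
\mathbf U=c_n\mathbf g,\qquad c_n=\frac1n\sum_i\int(1-w_1)w_2\chi_2B_i\,dX\in[c,C].
$$

Lemma S1 concerns integrals over $t$. Its proof applies unchanged at the single time $t=\tau$, with the time integrals omitted. This gives an expansion of $\hat{\mathbf U}-\mathbf U$ of the stated form and proves (a). When the first confounder is continuous, the same argument gives $V=c_n\gamma_1$ and an expansion of $\hat V-V$.

*Part (b).* Put $e_n=\ell^Cn^{-1/2}$. By Lemma S1, $\hat{\mathbf M}-\mathbf M$ and its first two derivatives in $\mathbf c$ are $O_p(e_n)$ in $L^2(dt)$, uniformly over $\|\mathbf c\|\le2\kappa$. By Lemma S2 and the definition of $\hat{\boldsymbol\gamma}$,

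$$
c\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|\le\|\mathbf M(\hat{\boldsymbol\gamma},\cdot)\|
\le\|\hat{\mathbf M}(\boldsymbol\gamma,\cdot)\|+O_p(e_n)=O_p(e_n).
$$

So the minimizer is interior with probability tending to one.

Let $\dot{\mathbf M}(t)$ be the derivative of $\mathbf M$ in $\mathbf c$ at $\boldsymbol\gamma$. It is uniformly bounded, and Lemma S2 gives $\Gamma=\int\dot{\mathbf M}^\top\dot{\mathbf M}\,dt\succeq cI$. Expanding the first-order condition,

$$
\hat{\boldsymbol\gamma}-\boldsymbol\gamma=-\Gamma^{-1}\int_0^\tau\dot{\mathbf M}(t)^\top\hat{\mathbf M}(\boldsymbol\gamma,t)\,dt+O_p(e_n^2).
$$

Since $\mathbf M(\boldsymbol\gamma,\cdot)=\mathbf 0$, Lemma S1 applies to the integral. Finally, $\mathbf g=\gamma_1\mathbf U/V$ with $|V|\ge c$, so a Taylor expansion handles $\hat{\mathbf g}$. Subtracting the means of the summands, which add to zero, gives the $\boldsymbol\iota_{ni}$. The normal limit follows from Lindeberg's theorem. ∎

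### S5. Proof of Theorem 3(a)

We draw the centre parameters from two priors, independently across centres and independently of the covariates. It suffices to show that the priors respect $\|\boldsymbol\theta_i\|\le1$ with probability tending to one, and that the resulting laws of one patient are within $o(1/n)$ in total variation.

Let $\Delta=n^{-5/\log\ell}$, $D=\lceil2\ell/\log\ell\rceil$, and $u_k=1+k/D$ for $0\le k\le D$. The Lagrange weights for extrapolation to zero are $\omega_k=\prod_{k'\ne k}u_{k'}/(u_{k'}-u_k)$. They satisfy

$$
\sum_k\omega_ku_k^j=I(j=0)\quad(0\le j\le D),\qquad \sum_k|\omega_k|\le\frac{(4D)^D}{D!}\le(4e)^D. \tag{S.7}
$$

Set $\eta=0$, $v=\log u_k$ and $\boldsymbol\zeta=\xi\mathbf e_1$. Let $\pi(\xi)=\ell^4\exp(-\ell^4|\xi|)/2$. Under $\mathbf g$, give $(k,\xi)$ the density $\pi(\xi)/(D+1)$. Under $\mathbf g+\Delta\mathbf e_1$, give it the density

$$
\frac{\pi(\xi)}{D+1}+\Big(\frac1{D+1}-\omega_k\Big)\{\pi(\xi+\Delta)-\pi(\xi)\}.
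$$

This is nonnegative for large $n$. Indeed, $|\pi(\xi\pm\Delta)/\pi(\xi)-1|\le2\ell^4\Delta$, and $\ell^4\Delta D(4e)^D\to0$ because $2\log(4e)<5$.

Under both priors, $\xi$ has marginal density $\pi$. So control patients have the same law under both hypotheses, and all $\|\boldsymbol\theta_i\|\le1$ with probability tending to one.

Consider a treated patient with first biomarker $x$. Under the second hypothesis, $(k,\xi+\Delta)$ has density

$$
\frac{\pi(\xi)}{D+1}-\omega_k\{\pi(\xi)-\pi(\xi-\Delta)\}.
$$

Let $f_r$ be the density of an exponential time of rate $r$ censored at one. It equals $re^{-rt}$ on $(0,1)$ and has an atom $e^{-r}$. The two conditional densities of the outcome differ by

$$
\int\{\pi(\xi)-\pi(\xi-\Delta)\}\sum_k\omega_k(f_{r_k}-f_0)\,d\xi,\qquad
r_k=u_ke^{\xi x+\mathbf g^\top\mathbf x+\boldsymbol\gamma^\top\mathbf z}.
$$

We could subtract $f_0$ because the first factor integrates to zero.

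Write $f_r-f_0=\sum_{j\ge1}r^j\varphi_j$, where $|\varphi_j|\le1/(j-1)!$. When $|\xi x|\le1$, the $r_k$ are bounded. By (S.7), the sum over $k$ is then at most $C^D/D!=n^{-2+o(1)}$ in absolute value.

If $|x|\le\ell^2$, the remaining $\xi$ satisfy $|\xi|>\ell^{-2}$. They contribute at most $2(4e)^De^{-\ell^2}$ in $L^1$. Finally, $P(|x|>\ell^2)\le Ce^{-c\ell^2}$. All three bounds are $o(1/n)$. ∎

### S6. Proof of Theorem 3(b)

Write $\nu=(\boldsymbol\theta,\lambda)$, with $\lambda=\Lambda'$. Let $f_{\nu,g}$ be the density of one pair's data. The reference measure is the covariate law times, for each patient, Lebesgue measure on $(0,1)$ plus a unit atom at the censored outcome $*$. For $g$ near $g_0$, these densities are uniformly bounded above and away from zero.

**Lemma S3.** *If $\psi\in L^2$ is orthogonal to $f_{\nu,g_0}$ for every admissible $\nu$, then it is orthogonal to $f_{\nu,g}$ for every such $\nu$ and every $g$.*

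*Proof.* For one patient with relative risk $r$,

$$
E\psi=\psi(*)+\sum_{j\ge1}\frac{(-1)^{j-1}r^j}{j!}\int\{\psi(t)-\psi(*)\}\,d\Lambda^j(t).
$$

Applying this to both patients expresses $\int\psi f_{\nu,g}$ as an entire power series in $e^{\eta+v}$ and $e^\eta$. Its coefficients $m_{jk}$ are entire in $(\zeta,g)$ and polynomial in $\lambda$. At $g=g_0$ the series vanishes on an open set. So each coefficient vanishes there for all $\zeta$ and all bounded $\lambda$.

The coefficient $m_{0k}$ does not involve $g$, and $m_{j0}$ involves $(\zeta,g)$ only through $\zeta+g$. These coefficients therefore vanish for all $g$.

For $j,k\ge1$, only pairs with one patient per arm contribute. List the treated patient first. Then $m_{jk}$ is a nonzero multiple of

$$
\iint\Psi_{\boldsymbol\xi}(t_1,t_2)\,d\Lambda^j(t_1)\,d\Lambda^k(t_2),\qquad \boldsymbol\xi=(j(\zeta+g),\,k\zeta).
$$

Here $\Psi_{\boldsymbol\xi}$ is the integral, over the covariates of such pairs, of

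$$
e^{\xi_1x_1+\xi_2x_2}\{\psi(t_1,t_2)-\psi(t_1,*)-\psi(*,t_2)+\psi(*,*)\}.
$$

It is an entire $L^2$-valued function of $\boldsymbol\xi$. We show that it is identically zero.

Let $\boldsymbol\xi$ lie on the line $L_{jk}=\{\xi_1/j-\xi_2/k=g_0\}$. The double integral is then the zero polynomial in $\lambda$, so its symmetric kernel vanishes. That kernel sums over the ways of assigning $j+k$ ordered times to the two patients, with $\Psi_{\boldsymbol\xi}$ evaluated at each patient's largest time. Hence, for almost all $s_1<\dots<s_{j+k-1}<t$,

$$
\sum_{h=1}^{j+k-1}\left\{\binom{h-1}{j-1}\Psi_{\boldsymbol\xi}(s_h,t)+\binom{h-1}{k-1}\Psi_{\boldsymbol\xi}(t,s_h)\right\}=0 .
$$

Each summand must be constant in its own variable $s_h$. If $j\ne k$, the terms $h=j$ and $h=k$ show that $\Psi_{\boldsymbol\xi}(s,t)$ and $\Psi_{\boldsymbol\xi}(t,s)$ are each constant in $s<t$. If $j=k$, their sum is constant. In both cases, adding the binomial coefficients gives

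$$
k\Psi_{\boldsymbol\xi}(s,t)+j\Psi_{\boldsymbol\xi}(t,s)=0\quad\text{for almost all }s<t. \tag{S.8}
$$

For $k'>2k$, the line $L_{2j,k'}$ meets $L_{jk}$ at the point with $\zeta=g_0/(1-2k/k')$. The two versions of (S.8) are linearly independent there, so $\Psi_{\boldsymbol\xi}=0$ at that point. Since $g_0\ne0$, these points are distinct, and they accumulate as $k'\to\infty$. Hence $\Psi$ vanishes on all of $L_{jk}$.

Now fix $\xi_2\ne0$. The zeros $\xi_1=g_0+\xi_2/k$ on the lines $L_{1k}$ also accumulate. So $\Psi$ vanishes everywhere, and every $m_{jk}$ vanishes for all $g$. ∎

Fix an admissible $\nu_0$, and let $\dot f=\partial_gf_{\nu_0,g}|_{g_0}$. By Lemma S3, $\dot f$ lies in the closed linear span of the $f_{\nu,g_0}$. For any $\epsilon>0$ there is thus a finitely supported signed measure $\mu$ with

$$
\Big\|\dot f-\int f_{\nu,g_0}\,d\mu\Big\|_2\le\epsilon .
$$

Since $\int\dot f=0$, the total mass of $\mu$ is $O(\epsilon)$. After subtracting a multiple of the point mass $\delta_{\nu_0}$, we may assume that the mass is zero and the error is at most $C\epsilon$.

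Write $\mu=\mu_+-\mu_-$. Under $g_0$, use the prior proportional to $\delta_{\nu_0}+\Delta\mu_+$. Under $g_0+\Delta$, use the prior proportional to $\delta_{\nu_0}+\Delta\mu_-$. The normalizing constants agree. The two mixture densities differ in $L^2$ by at most $C\epsilon\Delta+C_\mu\Delta^2$, and both are bounded away from zero.

With $\Delta=K/\sqrt n$, the Kullback–Leibler divergence for $n$ centres is therefore at most $CK^2\epsilon^2+o(1)$. As $K$ and $\epsilon$ are arbitrary, a diagonal choice gives $K_n\to\infty$, with $K_n/\sqrt n\to0$, for which the divergence tends to zero. Pinsker's inequality completes the proof. ∎

## References

Allen, R. and Rehbeck, J. (2019). Identification with additively separable heterogeneity. *Econometrica*, 87:1021–1054.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80:1337–1385.

Bonhomme, S., Jochmans, K., and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

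Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J Am Stat Assoc*, 106:1566–1577.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica*, 78:159–168.

He, Y., Tu, D., Liu, L., and Zhou, L. (in press). Two-way subgroup structure learning for high dimensional clustered survival data. *Statistica Sinica*. DOI 10.5705/ss.202025.0230.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J Am Stat Assoc*, 58:13–30.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika*, 61:17–30.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica*, 68:839–874.

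Hu, X., Huang, J., Liu, L., Sun, D., and Zhao, X. (2021). Subgroup analysis in the heterogeneous Cox model. *Stat Med*, 40:739–757.

John, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math J*, 4:300–322.

Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. *J Am Stat Assoc*, 110:175–194.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78:2021–2042.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab Theory Relat Fields*, 113:221–253.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *J Am Stat Assoc*, 112:410–423.

McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

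Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62:1349–1382.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica*, 54:1461–1481.

Vaida, F. and Xu, R. (2000). Proportional hazards model with random effects. *Stat Med*, 19:3309–3324.
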